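# Minimax Limits of Rate Double Robustness under High-Dimensional Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal-score inference for a treatment effect in a sparse Cox model estimates a propensity score, an information matrix and an orthogonalization vector. We study how far accuracy in these quantities can offset error in the $s$-sparse outcome coefficient. We assume sub-Gaussian covariates, well-conditioned information, $p\ge n$, $s\log p=o(n)$ and $s\le p^\gamma$ with $\gamma<1/2$, and we let censoring depend on treatment and covariates. The minimax rate can be $n^{-1/2}+s\log p/n$ even in a randomized trial whose covariate law and information matrix are known exactly. Improvement depends on the largest variance $\nu^2$ of a normalized quadratic form in the covariates. If $s\gg\sqrt n$ and the orthogonalization vector has $k\le s$ nonzero entries, root-$n$ estimation is possible if and only if $k\log p=O(\sqrt n)$, $\nu=O(\sqrt n)$ and $s\log p=O(n^{2/3})$. Sufficiency is shown with a second-order estimator that uses exhaustive search. For low-degree polynomial estimators, the lower bound $s\log p/n$ persists with independent covariates.

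## 1 Introduction

Treatment comparisons with censored outcomes are often adjusted for many baseline covariates through the Cox model. The covariate effects must then be regularized, and the resulting bias must be kept out of the treatment effect. Fan, Gao, Li and Lv (2026), hereafter FGLL, proposed the HSCI procedure for this purpose. It subtracts from the treatment score its projection on the covariate scores. The projection coefficient $\mu_0$, called the orthogonalization vector, is obtained from a propensity-assisted estimate of the information matrix $\Sigma$.

Let $s$ and $k$ be the sparsities of the outcome coefficient and of $\mu_0$. The root-$n$ theory of FGLL requires $s=o(n^{1/4}/\sqrt{\log(np)})$ and $ks^2\log(np)=o(\sqrt n)$. It also has a product condition on the propensity error, which they interpret as rate double robustness: one nuisance component may be estimated poorly if the other is estimated well. This suggests a test of how far the approach can go. *How dense may the outcome model be when the propensity score, $\Sigma$ and $\mu_0$ are known without error?* In Gaussian linear regression with known design covariance, $s$ may be nearly as large as $n$. The Cox model behaves differently.

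### 1.1 Our contributions

We obtain three results, under the conditions summarized in the abstract and stated in Section 4.1.

First, exact knowledge of these quantities need not improve the rate. We construct randomized trials with bounded covariates that share one covariate law and one diagonal information matrix, so that $\mu_0=0$. Over these trials, every estimator has error at least of order $n^{-1/2}+s\log p/n$. The construction uses covariate-dependent censoring, which FGLL allow. Under their structural assumptions, no method extends uniform root-$n$ inference to $s\gg\sqrt n/\log p$.

Second, we identify a property of the design that restores a trade-off. Let $\nu^2$ be the order of the largest variance of $Z^\top MZ$ over $\|M\|_F=1$. It is bounded for independent covariates, and large when many covariates share a random scale. For $\nu\le\sqrt n$ and $k\le s$, the minimax rate is
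$$
\frac1{\sqrt n}+\frac{k\log p}{n}+\Big(\frac{s\log p}{n}\Big)^{3/2}.
$$
The last term remains when $\Sigma$ is known. The restriction on $\nu$ is sharp: for $s\gg\sqrt n$, root-$n$ estimation is impossible once $\nu\gg\sqrt n$.

Third, the improvement is unavailable to estimators that are polynomials in the covariates of degree at most $c(s\log p)^2/n$. Their error is at least of order $s\log p/n$, even with independent covariates and known $\Sigma$.

### 1.2 Related works

Debiased Cox inference was developed by Fang, Ning and Liu (2017) and Yu, Bradic and Samworth (2021). Like FGLL, they assume sparsity in the inverse information and work within $s\log p=o(\sqrt n)$. Upper bounds of order $n^{-1/2}+s\log p/n$ are thus of a familiar kind. Our contributions are the lower bounds with known information and the upper bound beyond this range.

For linear regression, Cai and Guo (2017) established the rate $n^{-1/2}+s\log p/n$ and showed that a known design removes the second term. Cai, Guo and Ma (2023) treated binary outcomes. The standard lower bounds perturb the information matrix, so they do not apply when it is known. Javanmard and Montanari (2018) obtained the condition $(s\wedge k)\log p=o(\sqrt n)$ for Gaussian designs under further assumptions, and our Example 1 adapts this line of argument. Related trade-offs for other models appear in Bradic et al. (2019), Hou, Bradic and Xu (2023) and Liu, Wang and Wang (2023).

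The exponent $2/3$ has appeared as a sufficient condition for second-order orthogonal moments (Mackey, Syrgkanis and Zadik, 2018). It also marks where the debiased Lasso needs a degrees-of-freedom adjustment (Bellec and Zhang, 2022). Here it limits all estimators. Jin and Syrgkanis (2025) showed that a squared nuisance error is unavoidable for certain nonlinear problems with black-box nuisances. Their classes impose neither sparsity nor known information.

We borrow several tools. The bilinear correction follows the idea of second-order influence functions (Robins et al., 2008), with weights optimized in sample as in Javanmard and Montanari (2014). We also use cross-fitting (Chernozhukov et al., 2018) and medians of means (see Lugosi and Mendelson, 2019). The random-support prior is standard (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). The low-degree calculation parallels that for sparse principal components (Ding et al., 2024).

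Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 constructs the least favorable examples, and Section 6 describes what remains open. Proofs are in the Supplementary Material.

*Notation.* Coordinates of $\mathbb R^{p+1}$ are indexed by $0,\dots,p$, and $e_0$ is the first basis vector. A vector is *$j$-sparse* if at most $j$ of its coordinates $1,\dots,p$ are nonzero. For a vector, matrix or tensor $T$, let $\|T\|$ be the supremum of $|T[u_1,u_2,\dots]|$ over unit vectors, and $\|T\|_{[j]}$ the supremum over $j$-sparse unit vectors. The Frobenius norm is $\|\cdot\|_F$. Constants $c,C>0$ depend only on the constants $K,\gamma$ of Section 4.1. We put
$$
\epsilon_n=\sqrt{s\log p/n},\qquad \eta_n=\sqrt{k\log p/n}+\epsilon_n^2 .
$$

## 2 Model setting

Let $D\in\{0,1\}$ be the treatment, $Z\in\mathbb R^p$ the covariates and $W=(D,Z^\top)^\top$. The failure time $T$ has conditional hazard
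$$
\lambda_0(t)\exp(b_0^\top W),\qquad b_0=(\theta_0,\beta_0^\top)^\top. \tag{1}
$$
The censoring time $T_c\in[0,1]$ is independent of $T$ given $W$. We observe $n$ independent copies of $(X,\delta,W)$, where $X=T\wedge T_c$ and $\delta=1\{T\le T_c\}$. No model is imposed on treatment assignment or censoring.

Write $Y(t)=1\{X\ge t\}$ and $N(t)=\delta1\{X\le t\}$, and define
$$
w(t,b)=\mathbb E[Y(t)e^{b^\top W}],\qquad U(t,b)=\nabla_b\log w(t,b),
$$
$$
\ell(b)=\mathbb E\big[\delta\{b^\top W-\log w(X,b)\}\big],\qquad H(b)=\mathbb E\big[\delta\{W-U(X,b)\}^{\otimes2}\big].
$$
Replacing all expectations by averages over a subsample $I$ gives $w_I,U_I,\ell_I,H_I$. Up to an additive constant, $\ell_I$ is the scaled log partial likelihood.

The information matrix, orthogonalization vector and efficient variance are
$$
\Sigma=H(b_0),\qquad \mu_0=\Sigma_{\beta\beta}^{-1}\Sigma_{\beta\theta},\qquad \sigma^2=e_0^\top\Sigma^{-1}e_0 .
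$$
The vector $v_0=\Sigma^{-1}e_0=\sigma^2(1,-\mu_0^\top)^\top$ has the sparsity of $\mu_0$, and $v_0^\top\nabla\ell_I$ is proportional to the HSCI score.

## 3 Treatment effect inference beyond first-order orthogonality

### 3.1 The second-order bias

Let $\tilde b=(\tilde\theta,\tilde\beta^\top)^\top$ and $\hat v$ estimate $b_0$ and $v_0$. Put $\Delta=b_0-\tilde b$ and $A=\nabla^3\ell(\tilde b)[\hat v,\cdot,\cdot]$. For estimates of norm at most $K$, Taylor's theorem and Lemma 1(a) give
$$
\tilde\theta+\hat v^\top\nabla\ell(\tilde b)-\theta_0=(\hat v-v_0)^\top\Sigma\Delta+\tfrac12\Delta^\top A\Delta+O(\|\Delta\|^3). \tag{2}
$$
The first term is the product that motivates rate double robustness. The other two are absent in linear regression, and they remain when $\hat v=v_0$. We will estimate the quadratic term, using the bound $\|A\|_F\le C\nu$.

### 3.2 Initial parameter estimators

Take $n$ divisible by 20, and split the sample into five equal folds $I_1,\dots,I_5$. Let $\mathbb B_j$ be the set of $j$-sparse vectors of norm at most $K$. For each support of size $j$, choose a $1/4$-net of the corresponding unit sphere, and let $\mathcal N_j$ be the union of these nets. The usual net argument gives, for vectors and matrices $T$,
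$$
\log|\mathcal N_j|\le Cj\log p,\qquad \|T\|_{[j]}\le2\max_{u_l\in\mathcal N_j}|T[u_1,\dots]|. \tag{3}
$$

To estimate a list of $L$ scalars from one fold, divide the fold into $\lceil16\log(nL)\rceil$ equal blocks, discarding leftovers. Compute each sample analogue within each block, and take medians over blocks. A *fit at level $j$* is a vector or symmetric matrix that minimizes the largest discrepancy from these medians over all arguments in $\mathcal N_j$. Let $C_1$ be a sufficiently large constant.

*Estimator of $b_0$.* Take a minimal $n^{-1/2}$-net of $\mathbb B_s$. On $I_1$, compute median estimates of $u^\top\nabla\ell(b)$ for $b$ in this net and $u\in\mathcal N_{2s}$. Let $\hat b$ minimize their largest absolute value over $u$.

*Estimator of $v_0$ and refinement of $\hat b$.* On $I_2$, let $\hat g$ fit $\nabla\ell(\hat b)$ at level $2k$. Let $\hat H_k$ and $\hat H_s$ fit $H(\hat b)$ at levels $2k$ and $2s$. Define
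$$
\hat v=\arg\min_{v\in\mathbb B_k}\|\hat H_kv-e_0\|_{[2k]},\qquad
\tilde b=\mathop{\arg\min}_{b\in\mathbb B_s,\ \|b-\hat b\|\le C_1\epsilon_n}\|\hat g-\hat H_s(b-\hat b)\|_{[2k]} .
$$

*Estimator of $A$.* On $I_3$, let $\hat A$ fit $A$ at level $2s$, subject to $\|\hat A\|\le C_1$ and $\|\hat A\|_F\le C_1\nu$.

**Remark 1.** FGLL estimate $\Sigma$ by within-arm averages weighted by the fitted propensity. A within-arm average already carries a propensity weight, so their estimator need not converge to $\Sigma$ when the propensity is nonconstant. We use the unweighted $H_I$, and our proofs do not rely on their results.

### 3.3 Second-order estimator for the treatment effect

Arrange $I_4$ into two groups of $m=n/20$ pairs. For a pair with covariates $W,W'$, put $x=W-W'$. Let $\iota$ indicate that one member is observed to fail while both are at risk, and let $y$ indicate that this member is the first of the pair. With $\pi(z)=e^z/(1+e^z)$, the variable $y$ follows a logistic model with coefficient $b_0$ given $\iota=1$ (Section A.5).

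For group $l=1,2$, let $\Gamma_l$ be the matrix with rows $x^\top$. Let $\Omega_l$ be diagonal with entries $\iota\pi'(\tilde b^\top x)$, and let $\varrho_l$ have entries $\iota\{y-\pi(\tilde b^\top x)\}$. Choose $\hat B\in\mathbb R^{m\times m}$ to minimize
$$
\mathcal L(B)=\epsilon_n^2\big\|m^{-1}\Gamma_1^\top\Omega_1B\Omega_2\Gamma_2-\hat A\big\|_{[2s]}+\Big(\epsilon_n^3+\frac{\epsilon_n}{\sqrt n}\Big)\|B\|+\frac{\|B\|_F}{n},
$$
and set $\hat Q=\varrho_1^\top\hat B\varrho_2/m$. If $\nu/n+(1+\nu/\sqrt n)\epsilon_n^3>\epsilon_n^2$, set $\hat Q=0$ instead. Now form
$$
\tilde\theta+\hat v^\top\nabla\ell_{I_5}(\tilde b)-\hat Q/2. \tag{4}
$$
The estimator $\check\theta$ averages (4) over the five cyclic rotations of the folds and truncates the result to $[-2K,2K]$. We take $\hat\sigma^2=|e_0^\top\hat v|$ from the first rotation. The procedure uses exhaustive search and knowledge of $(s,k,\nu,K)$. Its purpose is to establish what is attainable.

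## 4 Minimax properties

### 4.1 Technical conditions

Fix $\gamma\in(0,1/2)$ and a number $K$ exceeding a sufficiently large absolute constant.

**Condition 1.** (i) $\mathbb Ee^{u^\top W}\le Ke^{K\|u\|^2}$ for all $u$. (ii) $\|b_0\|\le K$, $\int_0^1\lambda_0\le K$ and $\mathbb P(Y(1)=1)\ge1/K$. (iii) $\Sigma\succeq I/K$.

**Condition 2.** $\|\beta_0\|_0\le s$ and $\|\mu_0\|_0\le k$.

**Condition 3.** $\mathrm{Var}(Z^\top MZ)\le K\nu^2\|M\|_F^2$ for all symmetric $M$. Here $\nu\in[1,\infty]$, and $\nu=\infty$ means no restriction.

**Condition 4.** (i) $p\ge n$, $1\le k\le s$ and $s\log p=o(n)$. (ii) $2\le s\le p^\gamma$.

Condition 1 has the follow-up and eigenvalue requirements of FGLL. It replaces their bounded coordinates and $\ell_1$ bounds with a sub-Gaussian design and an $\ell_2$ bound, so neither model class contains the other. Condition 3 holds with bounded $\nu$ for bounded linear images of independent standardized sub-Gaussian variables, including the Gaussian designs simulated by FGLL. Condition 4(ii) is used only for the lower bounds.

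Let $\mathcal P=\mathcal P(s,k,\nu)$ consist of the models satisfying Conditions 1–3, and define
$$
\mathcal R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\theta-\theta_0)^2\}^{1/2}.
$$
A *trial design* is a law of $W$ under which $\|Z\|_\infty\le1$ and $D$ is a fair coin independent of $Z$. All statements below concern sufficiently large $n$.

### 4.2 Minimax lower bounds

**Theorem 1.** *Under Condition 4, every estimator $\hat\theta$ satisfies*
$$
\sup_{P\in\mathcal P}P\left(|\hat\theta-\theta_0|\ge c\Big\{\frac1{\sqrt n}+\frac{k\log p}{n}+\frac sn\log\Big(1+\frac{\nu\wedge\sqrt p}{s}\Big)+\epsilon_n^3\Big\}\right)\ge c. \tag{5}
$$
*The supremum may be restricted to one suitably chosen trial design. If the term $k\log p/n$ is deleted, there are a trial design and a diagonal matrix $\Sigma_*$ such that the supremum may be restricted to models with that design and with $\Sigma=\Sigma_*$.*

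In the last statement, the statistician knows the propensity score, the covariate law, the whole information matrix, and that $\mu_0=0$. For $\nu=\infty$ the bound is nevertheless of order $n^{-1/2}+s\log p/n$.

**Remark 2.** The examples have a logistic propensity score with zero coefficient, a bounded failure density, and $\|\mu_0\|_1\le\|\beta_0\|_1\le s\sqrt{\log p/n}$. They therefore obey the $\ell_1$ bounds of FGLL when $s\le\sqrt{n/\log p}$. Apply the theorem with $\nu=\infty$ and sparsity $s\wedge\lfloor\sqrt{n/\log p}\rfloor$. It shows that uniform root-$n$ inference under their boundedness, overlap and eigenvalue assumptions is impossible whenever $s\log p\gg\sqrt n$. Within this $\ell_1$-bounded range, $\epsilon_n^3$ exceeds $n^{-1/2}$ only if $\log p>n^{1/3}$.

### 4.3 Upper bounds and asymptotic distribution

We begin with the initial estimators.

**Proposition 1.** *Under Conditions 1–3 and 4(i), with probability at least $1-C/n$,*
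$$
\|\Delta\|+\|\hat A-A\|_{[2s]}\le C\epsilon_n,\qquad \|\hat v-v_0\|+\|\Sigma\Delta\|_{[2k]}\le C\eta_n .
$$

The second bound makes the product term in (2) of order $\eta_n^2$. It uses the fact that $H(b)$ has no first-order sensitivity to $b$ at $b_0$.

**Proposition 2.** *Assume the same conditions, and condition on folds $I_1,I_2,I_3$ for which the bounds of Proposition 1 hold. There is an event $\mathcal E$ of probability at least $1-C/n$ such that*
$$
\Big\{\mathbb E\big[(m^{-1}\varrho_1^\top\hat B\varrho_2-\Delta^\top\hat A\Delta)^21_{\mathcal E}\big]\Big\}^{1/2}\le C\Big\{\frac\nu n+\Big(1+\frac\nu{\sqrt n}\Big)\epsilon_n^3+\frac{\epsilon_n}{\sqrt n}\Big\}.
$$

The quadratic bias can thus be estimated without any sparsity in $\Sigma_{\beta\beta}^{-1}$. Define
$$
a_n=\frac{k\log p}{n}+\min\Big\{\epsilon_n^2,\ \frac\nu n+\Big(1+\frac\nu{\sqrt n}\Big)\epsilon_n^3\Big\}.
$$

**Theorem 2.** *Under Condition 4(i),*
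$$
\sup_{P\in\mathcal P}\{\mathbb E_P(\check\theta-\theta_0)^2\}^{1/2}\le C(n^{-1/2}+a_n).
$$
*If $\sqrt n\,a_n\to0$, then uniformly over $\mathcal P$ we have $\hat\sigma/\sigma\to1$ in probability and $\sqrt n(\check\theta-\theta_0)/\hat\sigma\to N(0,1)$ in distribution.*

In particular, the Wald interval with the efficient variance is valid when $k\log p+\nu=o(\sqrt n)$ and $s\log p=o(n^{2/3})$. Combining the two theorems gives the following exact rates.

**Corollary 1.** *Assume Condition 4.*

1. *If $\nu\ge\sqrt p$, then $\mathcal R_n\asymp n^{-1/2}+s\log p/n$.*
2. *If $\nu\le\sqrt n$, then $\mathcal R_n\asymp n^{-1/2}+k\log p/n+(s\log p/n)^{3/2}$.*
3. *If $\nu\le s$ and $s\log p\le n^{2/3}$, then $\mathcal R_n\asymp n^{-1/2}+(k\log p+\nu)/n$.*
4. *If $s/\sqrt n\to\infty$, then $\mathcal R_n=O(n^{-1/2})$ if and only if*
$$
k\log p=O(\sqrt n),\qquad \nu=O(\sqrt n),\qquad s\log p=O(n^{2/3}).
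$$

To compare the bounds, note that the third term in (5) is at least $(s\wedge\nu)(\log2)/n$, and is of order $\epsilon_n^2$ when $\nu\ge\sqrt p$. The upper bound ignores the propensity score, and the lower bound holds in randomized trials. Adding a sparse logistic propensity model therefore changes none of these rates.

### 4.4 A lower bound for low-degree estimators

Say that an estimator has *degree at most $d$* if, for each value of $(D_i,X_i,\delta_i)_{i\le n}$, it is a polynomial of total degree at most $d$ in the entries of $Z_1,\dots,Z_n$.

**Theorem 3.** *Assume Condition 4, and take the trial design with $Z$ uniform on $\{-1,1\}^p$. There is a diagonal $\Sigma_*$ such that every estimator of degree at most $c(s\log p)^2/n$ satisfies*
$$
\sup_P\{\mathbb E_P(\hat\theta-\theta_0)^2\}^{1/2}\ge c\,s\log p/n .
$$
*The supremum is over $P\in\mathcal P(s,1,1)$ with this design and $\Sigma=\Sigma_*$.*

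For example, let $p=n^2$ and $s\asymp n^{3/5}$. Then $\check\theta$ is root-$n$ efficient on this class, whereas every estimator of degree at most $n^{1/5}$ has worst-case error at least $cn^{-2/5}\log n$. This is evidence of a computational barrier at $s\asymp\sqrt n/\log p$. It is not a hardness theorem for all polynomial-time algorithms.

## 5 Least favorable examples

### 5.1 Prescribing the information matrix through censoring

Let $\lambda_0$ be constant and put $h=\lambda_0e^{b_0^\top W}$. Choose $q=q(W)\in[0,3]$ with $\mathbb Eq=1$ and $1/3\le h\le3$ on $\{q>0\}$. Given $W$, set $T_c=0$ with probability $1-q/(18h)$. Otherwise let $T_c$ be the minimum of 1 and an exponential variable with rate $4-h$. The conditional law of the outcome is as follows.

| Outcome | Probability or density |
|---|---|
| censored at $0$ | $1-q/(18h)$ |
| failure at $t\in(0,1)$ | $qe^{-4t}/18$ |
| censored at $t\in(0,1)$ | $(4q/h-q)e^{-4t}/18$ |
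| censored at $1$ | $qe^{-4}/(18h)$ |

At every time, the covariates of a failing subject have density $q$ relative to the law of $W$. Hence
$$
\Sigma=c_*\mathrm{Cov}_q(W),\qquad c_*=(1-e^{-4})/72,\qquad \mathbb P(Y(1)=1)\ge e^{-4}/54. \tag{6}
$$
We can therefore fix the information matrix through the first two moments of $q$, and use the remaining freedom to hide a treatment effect.

### 5.2 Three examples

Fix integers $1\le r\le p'\le p$ and a small $\alpha>0$. Let $D$ be a fair coin, let $R$ be uniform on $\{-1,1\}^p$, and let $\xi$ be either the constant 1 or uniform on $\{1/2,1\}$, all independent. Put $Z_j=\xi R_j$ for $j\le p'$ and $Z_j=R_j$ otherwise.

The null model $P_0$ has $h=1$ and $q=q^0(D,\xi)$. For $S\subset\{1,\dots,p'\}$ with $|S|=r$, the alternative $P_S$ has
$$
V=r^{-1/2}\sum_{j\in S}R_j,\qquad h=\kappa_De^{\alpha\xi V}.
$$
Thus $\beta_0=\alpha r^{-1/2}1_S$, $\lambda_0=\kappa_0$ and $\theta_0=\log(\kappa_1/\kappa_0)$.

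Lemma 3 supplies even functions $\varphi,\psi$ of $V$ that vanish for $|V|>1/\alpha$ and satisfy
$$
\mathbb E\varphi=\mathbb E\varphi V^2=\mathbb E\psi V^2=1,\quad \mathbb E\psi=0,\quad |\psi|\le C,\quad |\varphi-1|\le C\alpha^2\ \text{ on }\{|V|\le1/\alpha\}. \tag{7}
$$
The function $\psi$ requires $r\ge2$. For $z\in\{1/2,1\}$, write $\mathrm{ch}(z)=\mathbb E[\varphi\cosh(\alpha zV)]$ and $\mathrm{sh}(z)=\mathbb E[\varphi V\sinh(\alpha zV)]$.

***Example 1 (imbalance in means).*** Let $\xi=q^0=1$, and
$$
q=\varphi\{1+(D-\tfrac12)\alpha V\},\qquad \kappa_D=\mathrm{ch}(1)-(D-\tfrac12)\alpha\,\mathrm{sh}(1).
$$

***Example 2 (imbalance in variances).*** Let $\xi=q^0=1$, $r\ge2$ and $0<\rho\le\rho_0$, where $\rho_0$ is an absolute constant with $\rho_0|\psi|\le1/2$. Put
$$
q=\varphi+(2D-1)\rho\psi,\qquad \kappa_D=\mathrm{ch}(1)+(2D-1)\rho\,\mathbb E[\psi\cosh(\alpha V)].
$$

***Example 3 (a shared scale).*** Let $\xi$ be uniform on $\{1/2,1\}$. Let $q^0=3/2$ if $(D,\xi)$ is $(1,1)$ or $(0,1/2)$, and let $q^0=1/2$ otherwise. Put
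$$
q=q^0\varphi(1+\tau_{D,\xi}V),\qquad \tau_{D,z}=\frac{\mathrm{ch}(z)-\kappa_D}{\mathrm{sh}(z)},\qquad
\kappa_D=\frac{\sum_zq^0(D,z)\,z\,\mathrm{ch}(z)/\mathrm{sh}(z)}{\sum_zq^0(D,z)\,z/\mathrm{sh}(z)} .
$$

In each example, $P_0$ has information $\Sigma_*=c_*\,\mathrm{diag}\big(1/4,(\mathbb E\xi^2)I_{p'},I_{p-p'}\big)$.

**Proposition 3.** *For $\alpha$ below an absolute constant, the examples meet the requirements of Section 5.1, have $\kappa_D=1+O(\alpha^2)$, and satisfy*
$$
\mathbb E[q\mid D,\xi]=\mathbb E[q/h\mid D,\xi]=q^0(D,\xi). \tag{8}
$$
*Their treatment effects do not depend on $S$. Up to factors $1+O(\alpha^2)$, they equal $-\alpha^2$, $\rho\alpha^2$ and $3\alpha^2/16$, respectively. In Example 1, $\mu_0=\beta_0/4$ and $\|\Sigma-\Sigma_*\|\le c_*\alpha/4$. In Examples 2 and 3, $\Sigma=\Sigma_*$ exactly.*

By (8), the law of $(D,\xi,X,\delta)$ is the same under $P_S$ and $P_0$. The treatment effect can be detected only through the unknown set $S$.

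**Remark 3.** Censoring at time zero serves only to keep the design fixed. Conditioning on $T_c>0$ gives $W$ the relative density $q/h\le9$ and leaves a censoring hazard in $[1,4]$. The likelihood ratios on the remaining outcomes are unchanged, and $\Sigma$ is multiplied by 18. The same proof then yields (5), and its version with known $\Sigma$, under bounded censoring hazards on $[0,1)$ and an unknown design.

## 6 Discussion

With unrestricted covariate-dependent censoring, better estimates of the propensity score or the information matrix cannot by themselves take root-$n$ inference past $s\asymp\sqrt n/\log p$. A sparse orthogonalization vector together with $\nu=O(\sqrt n)$ takes it to $n^{2/3}/\log p$, and no further.

Our bounds do not match in every regime. For $s\log p\le n^{2/3}$ and $s<\nu<\sqrt p$, they can differ by a factor of at most $\log p$. When both $\nu\gg\sqrt n$ and $s\log p\gg n^{2/3}$, we do not know whether the term $\nu\epsilon_n^3/\sqrt n$ is necessary. We have not addressed adaptation to $(s,k,\nu)$, and the lower bounds do not cover a known censoring mechanism.

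# Supplementary Material

## A Proofs of Theorems 1–3 and Propositions 1–3

### A.1 Proof of Theorem 1

We check that the examples belong to $\mathcal P$, show that their mixtures are close to $P_0$, and then choose their parameters.

**Step 1.** The designs satisfy $\mathbb Ee^{u^\top W}\le e^{|u_0|+\|u\|^2/2}$. The rest of Condition 1 follows from (6) and Proposition 3. Conditioning on $\xi$ gives
$$
\mathrm{Var}(Z^\top MZ)\le2\|M\|_F^2+\mathrm{Var}(\xi^2)\Big(\sum_{j\le p'}M_{jj}\Big)^2\le\{2+p'\mathrm{Var}(\xi^2)\}\|M\|_F^2 .
$$
Thus Condition 3 holds for every $\nu\ge1$ in Examples 1 and 2, and for $\nu^2\ge p'$ in Example 3.

**Step 2.** Let $O=(D,\xi,X,\delta)$. An observation is equivalent to $(O,R)$, and under $P_0$ the vector $R$ is uniform and independent of $O$. The entries of the table in Section 5.1 are affine in $(q,q/h)$, and are bounded below under $P_0$. Hence $L_S=dP_S/dP_0$ satisfies
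$$
L_S-1=g_1(O)(q-q^0)+g_2(O)(q/h-q),\qquad |g_1|+|g_2|\le C. \tag{A.1}
$$
We have $|q/h-q|\le C(\alpha|V|+\alpha^2)$. Take $\rho=\alpha$ in Example 2. Then (7) and $\mathbb P(|V|>1/\alpha)\le\alpha^2$ give $\mathbb E(q-q^0)^2\le C\alpha^2$ in all three examples. Therefore $\mathbb E_0(L_S-1)^2\le C\alpha^2$.

For fixed $O$, the ratio $L_S$ is a symmetric function of $(R_j)_{j\in S}$, with mean one by (8). Its Walsh expansion is
$$
L_S=1+\sum_{\emptyset\ne E\subset S}f_{|E|}(O)\prod_{j\in E}R_j ,
$$
where the functions $f_j$ do not depend on $S$. If $J=|S\cap S'|$, orthogonality gives
$$
\mathbb E_0L_SL_{S'}=1+\sum_{j\ge1}\omega_j,\qquad
\omega_j=\binom Jj\mathbb E_0f_j^2\le\Big(\frac Jr\Big)^j\binom rj\mathbb E_0f_j^2 . \tag{A.2}
$$
By Parseval's identity, $\mathbb E_0L_SL_{S'}\le1+C\alpha^2J/r$.

Draw $S$ by choosing one coordinate uniformly from each of $r$ disjoint blocks of size $\lfloor p'/r\rfloor$. For independent $S,S'$, the overlap $J$ is binomial, so
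$$
\mathbb Ee^{zJ}\le\exp\{2r^2(e^z-1)/p'\}\le e^2\qquad\text{for }0\le z\le\log(1+p'/r^2). \tag{A.3}
$$
Set $\alpha^2=c_2r\log(1+p'/r^2)/n$, with $c_2\le1/2$ small. This tends to zero for $r\le s$. The likelihood ratio $\bar L$ of the mixture $\bar P=\mathbb E_SP_S^n$ satisfies
$$
\mathbb E_0\bar L^2=\mathbb E_{S,S'}(\mathbb E_0L_SL_{S'})^n\le e^2 .
$$

The Cauchy–Schwarz inequality gives $1\le\mathbb E_0(1\wedge\bar L)\,\mathbb E_0[\bar L(1\vee\bar L)]$. Let $\theta_*$ be the common treatment effect of the alternatives. Then
$$
P_0^n\big(|\hat\theta|\ge|\theta_*|/2\big)+\bar P\big(|\hat\theta-\theta_*|\ge|\theta_*|/2\big)\ge\mathbb E_0(1\wedge\bar L)\ge\frac1{1+\mathbb E_0\bar L^2}. \tag{A.4}
$$

**Step 3.** We obtain the four terms separately.

- Example 1 with $p'=p$ and $r=k$ satisfies Condition 2. By Condition 4(ii), it has $|\theta_*|\asymp k\log p/n$.
- Example 2 with $p'=p$, $r=s$ and $\rho=\alpha$ has $\theta_*\asymp\epsilon_n^3$.
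- Put $\bar\nu=\nu\wedge\sqrt p$. If $\bar\nu<2$, the third term of (5) is below $n^{-1/2}$. Otherwise use Example 3 with $p'=\lfloor\bar\nu\rfloor^2$ and $r=s\wedge\lfloor\bar\nu\rfloor$. For both values of $r$, we have $r\log(1+p'/r^2)\ge cs\log(1+\bar\nu/s)$. This gives the third term.
- Take $\xi=q=1$, and compare $h=1$ with $h=\frac12(1+e^{-\theta_*})e^{\theta_*D}$, where $\theta_*=n^{-1/2}$. Both models have information $\Sigma_*$. Their chi-squared divergence per observation is at most $C/n$, so (A.4) gives the term $n^{-1/2}$.

Selecting the construction with the largest term proves (5). Only the first construction changes $\Sigma$, which proves the last assertion. ∎

### A.2 Proof of Theorem 2

We first linearize (4), and then treat the leading term.

Work on the events of Propositions 1 and 2, and write $I=I_5$. By (2), the error of (4) is
$$
v_0^\top\nabla\ell_I(b_0)+\Pi_1+\Pi_2+\Pi_3+O(\epsilon_n^3),
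$$
where $\Pi_1=(\hat v-v_0)^\top\Sigma\Delta$, $\Pi_2=(\Delta^\top A\Delta-\hat Q)/2$, and
$$
\Pi_3=(\hat v-v_0)^\top(\nabla\ell_I-\nabla\ell)(\tilde b)-\int_0^1(\nabla^2\ell_I-\nabla^2\ell)(b_0-t\Delta)[v_0,\Delta]\,dt .
$$
Since $\hat v-v_0$ is $2k$-sparse, $|\Pi_1|\le C\eta_n^2\le C(k\log p/n+\epsilon_n^4)$.

If the correction is omitted, then $|\Pi_2|\le C\epsilon_n^2$. Otherwise we use $|\Delta^\top(A-\hat A)\Delta|\le C\epsilon_n^3$, which holds because $\Delta$ is $2s$-sparse, and apply Proposition 2.

The fold $I$ is independent of $(\tilde b,\hat v)$. Lemma 2 therefore bounds the conditional $L^2$ norm of $\Pi_3$ by $C\epsilon_n/\sqrt n$.

On these events, the total remainder has $L^2$ norm at most $C(a_n+\epsilon_n/\sqrt n)$. The leading term has $L^2$ norm at most $C/\sqrt n$ by Lemma 2. Truncation does not increase the error, and the excluded events contribute at most $C/n$ to the mean squared error. This proves the risk bound.

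For the limit law, take any sequence of models in $\mathcal P$. Let $\mathcal M_i(t)=N_i(t)-\int_0^tY_ie^{b_0^\top W_i}\lambda_0$, and set $U_I=0$ when the risk set is empty. Then
$$
v_0^\top\nabla\ell_I(b_0)=\frac1{|I|}\sum_{i\in I}\int_0^1v_0^\top\{W_i-U_I(t,b_0)\}\,d\mathcal M_i(t).
$$
Replacing $U_I$ by $U$ changes this by a martingale with predictable variation
$$
\frac1{|I|}\int_0^1\{v_0^\top(U_I-U)\}^2w_I\lambda_0\,dt=O_p(n^{-2}),
$$
by (B.2). Lenglart's inequality makes the change $O_p(n^{-1})$.

Averaging over the rotations, with truncation inactive with probability tending to one, gives
$$
\sqrt n(\check\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\int_0^1v_0^\top\{W_i-U(t,b_0)\}\,d\mathcal M_i(t)+o_p(1).
$$
The summands are independent and centered, with variance $v_0^\top\Sigma v_0=\sigma^2\ge c$. They are bounded in absolute value by $(|v_0^\top W_i|+C)(1+Ke^{b_0^\top W_i})$, so their third moments are bounded. Lyapunov's theorem applies. Finally, $|\hat\sigma^2-\sigma^2|\le\|\hat v-v_0\|=o_p(1)$. The sequence was arbitrary, so the convergence is uniform. ∎

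### A.3 Proof of Theorem 3

We use Example 2 with a constant variance imbalance, and bound only the low-degree part of the likelihood ratio.

Take $p'=p$, $r=s$, $\rho=\rho_0$ and $\alpha^2=c_2s\log p/n$, so that $\theta_*\asymp s\log p/n$. The function $q-q^0$ is even in $R$. Hence only the second term of (A.1) contributes to $f_1$, and $s\,\mathbb E_0f_1^2\le C\alpha^2$. Since $L_S$ is bounded, (A.2) gives
$$
\omega_1\le C\alpha^2J/s,\qquad \omega_+:=\sum_{j\ge2}\omega_j\le C(J/s)^2 .
$$
Let $\bar L_d$ be the projection of $\bar L$ in $L^2(P_0^n)$ on the estimators of degree at most $d$. With $\omega_0=1$, orthogonality yields
$$
\mathbb E_0\bar L_d^2=\mathbb E_{S,S'}\sum_{j_1+\dots+j_n\le d}\ \prod_{i=1}^n\omega_{j_i}
\le\mathbb E_{S,S'}\Big[e^{n\omega_1}\sum_{l\le d}\frac{(n\omega_+)^l}{l!}\Big].
$$
The inequality holds because at most $d$ of the indices $j_i$ can exceed one.

For $l\le d$ we have $l!\le d^l$, and so
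$$
\sum_{l\le d}\frac{z^l}{l!}\le\sum_{l\ge0}\frac{(dz)^l}{(l!)^2}\le e^{2\sqrt{dz}} .
$$
It follows that
$$
\mathbb E_0\bar L_d^2\le\mathbb E\exp\{CJ(n\alpha^2+\sqrt{dn})/s\}\le e^2 .
$$
The last step uses (A.3), with $c_2$ small and $d\le c(s\log p)^2/n$.

Suppose that $\hat\theta$ has degree at most $d$ and worst-case root mean squared error $\mathcal R<\infty$. Then $|\bar{\mathbb E}\hat\theta|=|\mathbb E_0\hat\theta\bar L_d|\le e\mathcal R$ and $|\bar{\mathbb E}\hat\theta-\theta_*|\le\mathcal R$. Thus $\mathcal R\ge\theta_*/(1+e)$. ∎

### A.4 Proof of Proposition 1

We bound the median estimates, and then compare each minimizer with the true parameter. Each step is conditional on the earlier folds.

By Lemma 2 and Chebyshev's inequality, a block estimate is within $C\sqrt{\log(nL)/n}$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median misses this interval with probability at most $(nL)^{-2}$. Hence all $L$ medians have this accuracy with probability at least $1-1/n$. By (3), a fit at level $j$ then has error at most $C\sqrt{j\log p/n}$ in $\|\cdot\|_{[j]}$, provided its target is feasible. Lemma 1(a) and (d) make $A$ feasible, which gives the bound for $\hat A$.

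The list used for $\hat b$ has $\log L\le Cs\log p$. Some net point has gradient norm at most $Cn^{-1/2}$, so $\|\nabla\ell(\hat b)\|_{[2s]}\le C\epsilon_n$. Lemma 1(b) gives
$$
c\|\hat b-b_0\|^2\le(b_0-\hat b)^\top\nabla\ell(\hat b)\le C\epsilon_n\|\hat b-b_0\| .
$$
For large $C_1$, the point $b_0$ is therefore feasible in the definition of $\tilde b$, and $\|\Delta\|\le C\epsilon_n$.

By Lemma 1(c), $\|\hat H_k-\Sigma\|_{[2k]}\le C\eta_n$ and $\|\hat H_s-\Sigma\|_{[2s]}\le C\epsilon_n$. Also $\|\nabla\ell(\hat b)-\Sigma(b_0-\hat b)\|\le C\epsilon_n^2$. Since $k\le s$, all feasible $v$ and $b$ satisfy
$$
\|\hat H_kv-e_0-\Sigma(v-v_0)\|_{[2k]}+\|\hat g-\hat H_s(b-\hat b)-\Sigma(b_0-b)\|_{[2k]}\le C\eta_n .
$$
Comparing the minimizers with $v_0\in\mathbb B_k$ and $b_0$ gives
$$
\|\Sigma(\hat v-v_0)\|_{[2k]}+\|\Sigma\Delta\|_{[2k]}\le C\eta_n .
$$
Testing the first vector against $\hat v-v_0$, and using $\Sigma\succeq I/K$, completes the proof. ∎

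### A.5 Proof of Proposition 2

We show that $\mathcal L(B)$ bounds the conditional error, and then exhibit a matrix with small $\mathcal L$.

**Step 1.** For a pair, almost surely $\iota y=\int Y'dN$ and $\iota(1-y)=\int Y\,dN'$. Given $W,W'$, their means are $e^{b_0^\top W}$ and $e^{b_0^\top W'}$ times the common factor
$$
\int_0^1\mathbb E[Y(t)Y'(t)\mid W,W']\lambda_0(t)\,dt .
$$
Thus $\mathbb P(y=1\mid x,\iota=1)=\pi(b_0^\top x)$.

Condition on all $(x,\iota)$, which determine $\hat B$. Taylor's theorem gives $\varrho_l=\Omega_l\Gamma_l\Delta+t_l+\zeta_l$. The entries of $t_l$ are bounded by $(x^\top\Delta)^2$, and those of $\zeta_1,\zeta_2$ are independent, centered and bounded by one.

By Chebyshev's inequality, the average of $(x^\top\Delta)^4$ in each group is at most $C\epsilon_n^4$ with probability at least $1-C/n$. On this event, $\|\Gamma_l\Delta\|\le C\sqrt m\,\epsilon_n$ and $\|t_l\|\le C\sqrt m\,\epsilon_n^2$. The conditional bias of $\varrho_1^\top B\varrho_2/m$ is then at most
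$$
C\epsilon_n^2\|m^{-1}\Gamma_1^\top\Omega_1B\Omega_2\Gamma_2-\hat A\|_{[2s]}+C\epsilon_n^3\|B\| .
$$
Its conditional variance is at most $C\epsilon_n^2\|B\|^2/m+\|B\|_F^2/m^2$. The conditional mean squared error for $\hat B$ is therefore at most $C\mathcal L(\hat B)^2$.

**Step 2.** Let $G=\mathbb E[\iota\pi'(\tilde b^\top x)xx^\top]$ and $\hat G_l=\Gamma_l^\top\Omega_l\Gamma_l/m$. Apply (B.1) with
$$
f=(e^{b_0^\top W}+e^{b_0^\top W'})\pi'(\tilde b^\top x)\ge\tfrac14e^{b_0^\top W-|\tilde b^\top x|}.
$$
This gives $cI\preceq G\preceq CI$. Put $M=G^{-1}\hat AG^{-1}$ and $B_*=\Gamma_1M\Gamma_2^\top/m$. Then $\|M\|\le C$, $\|M\|_F\le C\nu$ and $\mathbb E\|B_*\|_F^2\le C\nu^2$.

We use the following consequence of the main theorem of Hsu, Kakade and Zhang (2012). If $\mathbb Ee^{u^\top z}\le e^{\kappa^2\|u\|^2/2}$ for all $u$, then for a fixed matrix $\Theta$,
$$
\mathbb P\big\{\|\Theta z\|>\kappa(\|\Theta\|_F+\sqrt{2t}\,\|\Theta\|)\big\}\le e^{-t}.
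$$
The rows of $\Gamma_l$ are independent, centered and sub-Gaussian. The inequality therefore applies to $z=\Gamma_l^\top u$, with $\kappa\le C$, for every unit $u\in\mathbb R^m$. A $1/2$-net of size $5^m$ gives
$$
\|\Theta\Gamma_l^\top\|\le C(\|\Theta\|_F+\sqrt m\|\Theta\|)
$$
with probability at least $1-e^{-m}$. Apply this to $M$ and group 2. Then apply it conditionally to group 1 and $\Gamma_2M$, which has rank at most $m$. We obtain
$$
\|M\Gamma_2^\top\|\le C(\sqrt m+\nu),\qquad \|B_*\|\le C(1+\nu/\sqrt n).
$$

For the first term of $\mathcal L(B_*)$, write
$$
m^{-1}\Gamma_1^\top\Omega_1B_*\Omega_2\Gamma_2-\hat A=(\hat G_1-G)M\hat G_2+GM(\hat G_2-G).
$$
Consider any fixed list of at most $p^{Cs}$ pairs of unit vectors $u,u'$. Bernstein's inequality bounds all the values $|u^\top(\hat G_l-G)u'|$ by $C'\epsilon_n$, with probability at least $1-1/n$.

Applied to group 2, this bounds the second summand by $C\epsilon_n$ on $\mathcal N_{2s}^2$. It also gives $\|\Omega_2\Gamma_2u'\|^2\le m\,u'^\top\hat G_2u'\le Cm$ for $u'\in\mathcal N_{2s}$. Hence $\|M\hat G_2u'\|\le C(1+\nu/\sqrt n)$. Applied to group 1 conditionally on group 2, it now bounds the first summand by $C\epsilon_n(1+\nu/\sqrt n)$ on $\mathcal N_{2s}^2$.

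Let $\mathcal E$ be the intersection of all these events. Combining (3), the bounds on $B_*$ and $\mathcal L(\hat B)\le\mathcal L(B_*)$ proves the claim. ∎

### A.6 Proof of Proposition 3

The proof uses only parity and the moment identities (7).

Since $\varphi$ and $\psi$ are even,
$$
\mathbb E[\varphi(1+\tau V)]=1,\qquad \mathbb E[\varphi(1+\tau V)e^{-\alpha zV}]=\mathrm{ch}(z)-\tau\,\mathrm{sh}(z),
$$
and $\mathbb E[\psi e^{-\alpha V}]=\mathbb E[\psi\cosh(\alpha V)]$. These identities give (8) in each example.

Taylor's theorem on $\{|\alpha V|\le1\}$, with $\mathbb EV^4\le3$, gives
$$
\mathrm{ch}(z)=1+\tfrac12\alpha^2z^2+O(\alpha^4),\quad \mathrm{sh}(z)=\alpha z+O(\alpha^3),\quad \mathbb E[\psi\cosh(\alpha V)]=\tfrac12\alpha^2+O(\alpha^4).
$$
The treatment effects in Examples 1 and 2 follow. In Example 3, $\kappa_D$ averages $\mathrm{ch}(z)$ with weights proportional to $q^0(D,z)\{1+O(\alpha^2)\}$. Thus
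$$
\kappa_1=1+\tfrac{13}{32}\alpha^2+O(\alpha^4),\qquad \kappa_0=1+\tfrac7{32}\alpha^2+O(\alpha^4),\qquad |\tau_{D,z}|\le\tfrac9{16}\alpha+O(\alpha^3).
$$
For small $\alpha$, we get $0\le q\le3$ in all examples. On $\{q>0\}$ we have $\kappa_D/e\le h\le e\kappa_D$, so $h\in[1/3,3]$.

It remains to compute $\mathrm{Cov}_q(W)$. For distinct $i,j\in S$, exchangeability gives
$$
\mathbb E\varphi V^2=\mathbb E\varphi+(r-1)\mathbb E[\varphi R_iR_j].
$$
Hence $\mathbb E[\varphi RR^\top]=I$ and $\mathbb E[\varphi VR]=r^{-1/2}1_S$. By (8), $D$ is a fair coin under $q$, and $\xi$ keeps its law.

In Examples 1 and 2, averaging $q$ over $D$ gives $\varphi$, so $\mathrm{Cov}_q(Z)=I$. The cross-covariance $\mathbb E[q(D-\frac12)Z]$ equals $\beta_0/4$ in Example 1. It vanishes by parity in Example 2.

In Example 3, the definition of $\kappa_D$ says that $\sum_zq^0(D,z)\,z\,\tau_{D,z}=0$. Hence $\mathbb E_q[Z\mid D]=0$. The term $\tau_{D,\xi}V$ is odd in $R$, so it does not affect $\mathbb E_q[ZZ^\top]$. The assertions now follow from (6). ∎

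## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

The first lemma describes the population criterion. Part (d) is where Condition 3 enters the upper bound.

**Lemma 1.** *Assume Condition 1, and let $\|b\|,\|v\|\le K$.*

*(a) We have $c\le w(t,b)\le C$, and $\|\nabla^j\log w(t,b)\|+\|\nabla^j\ell(b)\|\le C$ for $1\le j\le4$. Also $\nabla\ell(b_0)=0$ and $\nabla^2\ell(b_0)=-\Sigma$.*

*(b) $-\nabla^2\ell(b)\succeq cI$.*

*(c) $\|H(b)-\Sigma\|\le C\|b-b_0\|^2$.*

*(d) Under Condition 3, $\|\nabla^3\ell(b)[v,\cdot,\cdot]\|_F\le C\nu$.*

*Proof.* For bounded $u$, every fixed moment of $u^\top W$ and $e^{u^\top W}$ is bounded. The Cauchy–Schwarz inequality gives $K^{-2}\le w(t,b)\,\mathbb Ee^{-b^\top W}$. The derivatives of $\log w$ are the cumulants of $W$ under the law tilted by $Y(t)e^{b^\top W}/w(t,b)$, so they are bounded.

Let $dF=w(t,b_0)\lambda_0(t)\,dt$, which has mass $\mathbb E\delta\le1$. By (1),
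$$
\mathbb E[\delta f(X,W)]=\int_0^1\mathbb E[f(t,W)Y(t)e^{b_0^\top W}]\lambda_0(t)\,dt .
$$
In particular, $\ell(b)=\mathbb E[\delta b^\top W]-\int\log w(t,b)\,dF$, and (a) follows. The same identity gives
$$
H(b)=\Sigma+\int\{U(t,b)-U(t,b_0)\}^{\otimes2}dF ,
$$
which proves (c).

For (b), take two independent subjects and put $x=W-W'$. For $f=f(W,W')\ge0$, define $\mathfrak m[f]=\int_0^1\mathbb E[Y(t)Y'(t)f]\lambda_0\,dt\le K\mathbb Ef$. Writing a variance as half a mean squared difference gives
$$
-u^\top\nabla^2\ell(b)u\asymp\mathfrak m\big[(u^\top x)^2e^{b^\top(W+W')}\big].
$$
For unit $u$, this is at least $c$ at $b=b_0$. For any $f>0$, the Cauchy–Schwarz inequality then yields
$$
c\le\mathfrak m[(u^\top x)^2f]\ \mathfrak m\big[(u^\top x)^2e^{2b_0^\top(W+W')}/f\big]\le C\,\mathfrak m[(u^\top x)^2f]\,(\mathbb Ef^{-2})^{1/2}. \tag{B.1}
$$
Taking $f=e^{b^\top(W+W')}$ proves (b).

For (d), put $U_t=U(t,b)$ and $g_t=Y(t)e^{b^\top W}v^\top(W-U_t)/w(t,b)$. Then $\mathbb Eg_t=0$ and $\mathbb Eg_t^2\le C$. For symmetric $M$,
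$$
\big\langle M,\nabla^3\ell(b)[v,\cdot,\cdot]\big\rangle=-\int\mathrm{Cov}\big\{g_t,(W-U_t)^\top M(W-U_t)\big\}\,dF .
$$
Up to a constant, the quadratic form equals
$$
Z^\top M_{ZZ}Z+M_{00}D+2DM_{0Z}Z-2U_t^\top MW .
$$
The first term has standard deviation at most $C\nu\|M\|_F$, and the others at most $C\|M\|_F$. Taking the supremum over $\|M\|_F=1$ proves (d). ∎

### B.2 Lemma 2 and its proof

The next lemma controls the risk-set statistics in fixed directions, with no dependence on $p$.

**Lemma 2.** *Assume Condition 1. Fix $\|b\|\le K$, unit vectors $u_1,u_2,u_3$ and a subsample $I$ of size $m$. Each of the statistics $\nabla^j\ell_I(b)[u_1,\dots,u_j]$, $1\le j\le3$, and $H_I(b)[u_1,u_2]$ is within $C/\sqrt m$ of its population counterpart in $L^2$.*

*Proof.* Let $\mathbb E_I$ denote the subsample average. For $E\subset\{1,2,3\}$, put $\zeta_E=e^{b^\top W}\prod_{l\in E}u_l^\top W$. Let $\mathbf s_I(t)=(\mathbb E_I[Y(t)\zeta_E])_E$, with mean $\mathbf s(t)$.

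After symmetrization and ordering by decreasing $X_i$, each coordinate is a partial sum of independently signed terms. Doob's and Khintchine's inequalities give
$$
\mathbb E\sup_t\|\mathbf s_I(t)-\mathbf s(t)\|^4\le C/m^2. \tag{B.2}
$$

Put $z_i=(u_l^\top W_i)_{l\le3}$. Each statistic has the form $\mathbb E_I[\delta\Psi(z,\mathbf s_I(X))]$, where $\Psi$ is a fixed polynomial in $z$, $\mathbf s$ and $1/s_\emptyset$. Its population counterpart is $\mathbb E[\delta\Psi(z,\mathbf s(X))]$.

The event $\{\mathbb E_IY(1)\ge1/(2K)\}$ has probability at least $1-e^{-cm}$. On it, the Cauchy–Schwarz inequality gives $1/w_I(t,b)\le4K^2\mathbb E_Ie^{-b^\top W}$. By the mean value theorem, replacing $\mathbf s_I$ with $\mathbf s$ changes the $i$th summand by at most $\Lambda_i\sup_t\|\mathbf s_I-\mathbf s\|$. Here $\Lambda_i$ is a fixed polynomial in $\|z_i\|$, $\mathbb E_I|\zeta_E|$ and $\mathbb E_Ie^{-b^\top W}$, so $\mathbb E\Lambda_i^4\le C$.

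By (B.2), the replacement costs $C/\sqrt m$ in $L^2$. What remains is an average of independent terms with bounded variance and the required mean.

Off this event, the statistic is bounded by $C(1+\max_i\|z_i\|^3)$, whose fourth moment is at most $Cm$. This contributes at most $C(me^{-cm})^{1/2}\le C/m$ to the squared error. ∎

### B.3 Lemma 3 and its proof

The last lemma truncates the hidden risk score while preserving its second moment.

**Lemma 3.** *Let $V$ be a normalized sum of $r$ independent signs, and let $\alpha$ be below an absolute constant. There is an even function $\varphi$, and for $r\ge2$ an even function $\psi$, that vanish for $|V|>1/\alpha$ and satisfy (7) with an absolute constant $C$.*

*Proof.* For $r=1$, take $\varphi=1$. For $r\ge2$, we have $\mathrm{Var}(V^2)=2-2/r\ge1$ and $\mathbb EV^6\le15$. The truncated moments of order at most four therefore converge uniformly in $r$. Hence there is an absolute $B$ such that, with $m_B=\mathbb E[V^2\mid|V|\le B]$,
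$$
v_B:=\mathbb E\big[(V^2-m_B)^21\{|V|\le B\}\big]\ge1/2 .
$$
Put $\psi=(V^2-m_B)1\{|V|\le B\}/v_B$. Then $\mathbb E\psi=0$, $\mathbb E\psi V^2=1$ and $|\psi|\le2B^2$.

For small $\alpha\le1/B$, put $\varphi_0=1\{|V|\le1/\alpha\}/\mathbb P(|V|\le1/\alpha)$. We have $\mathbb P(|V|>1/\alpha)\le\alpha^2$ and $\mathbb E[V^21\{|V|>1/\alpha\}]\le3\alpha^2$. It follows that $|1-\mathbb E\varphi_0V^2|\le C\alpha^2$. The function
$$
\varphi=\varphi_0+(1-\mathbb E\varphi_0V^2)\,\psi
$$
has all the required properties. ∎
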